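# Real Polynomial Codes Correct $N-K$ Randomly Located Errors without Interleaving, at Near-Optimal Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a real Polynomial code with $N$ workers, dimension $K$ and suitably drawn evaluation points corrects as many errors as erasures, without interleaving and in the presence of round-off. We assume that $N$ is large, that $K/N$ is bounded away from 0 and 1, and that the set of faulty workers is independent of the evaluation points. The errors are Gaussian, and the decoder knows their variance and a bound on the round-off. For every $t\le N-K$, a polynomial-time decoder corrects $t$ errors with high probability and loses $O(\beta\log^{17}N)$ bits of precision, where $\beta=N/(N-K-t+\sqrt N)$. Conversely, if $N-K-t\le N/\log^4N$, then with probability bounded away from zero, any choice of real evaluation points and decoder loses $\Omega(\beta/\log^2N)$ bits on some input, whatever the interleaving order.

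## I. Introduction and Main Result

We study the distributed computation of a real matrix product $\mathbf A^{\mathsf T}\mathbf B$ by $N$ workers using a Polynomial code [1]. Each worker returns $L$ numbers, and these form $L$ codewords of a Reed–Solomon (RS) code of dimension $K$. All the numbers carry a small round-off error, and those returned by $t$ unknown faulty workers also carry gross errors. We ask how large $t$ can be for an efficient decoder, and how many bits of precision the decoder must lose.

In exact arithmetic, classical decoders correct $\lfloor (N-K)/2\rfloor$ errors. Exhaustive search corrects $N-K-1$ Gaussian errors with probability 1, as shown by Dutta *et al.* [2] (see also Wolf [3]). Subramaniam, Heidarzadeh and Narayanan [4] applied collaborative decoding [5] to the $L$ codewords and corrected $\frac{L}{L+1}(N-K)$ Gaussian errors in polynomial time. This reaches $N-K-1$ when $L\ge N-K-1$. They also observed numerical difficulties as $N$ and $K$ grow, and found in simulations that a larger $L$ eases them. Their guarantees do not cover round-off.

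The main results of this paper determine the loss of precision up to a polylogarithmic factor. Let $K/N$ be bounded away from 0 and 1, let $N$ be large, and write

$$t=N-K-\rho,\qquad \beta=\frac{N}{\rho+\sqrt N},\qquad \rho\ge0 .$$

- **Achievability (Theorem 8).** Fix any set of at most $t$ faulty workers, and then draw the evaluation points as in Section III. Suppose that the errors are Gaussian with known variance and that the round-off is at most a known $\epsilon$. With high probability, a decoder using $O(N^3\log^4N)$ arithmetic operations recovers a single codeword to within $\epsilon\exp(\beta\log^{17}N)$. The errors may also be adversarial, provided that they have a known scale, have dynamic range at most $N^{\log N}$, and are not too close to one another.
- **Converse (Theorem 10).** Let $\rho\le N/\log^4N$. For any real evaluation points, multipliers, interleaving order and decoder, there is an input on which the error is at least $\epsilon\exp(c\beta/\log^2N)$ with probability bounded away from zero. This holds even if the decoder is told which workers are faulty.

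The decoder tests the workers one at a time, in the order of their evaluation points. It rests on a prediction property: the clean workers found so far determine the value at the next faulty point well enough to expose the error. The difficulty is that at $t=N-K$ there are no spare clean workers, while their local number fluctuates like a random walk. We choose the distribution of the evaluation points so that, at every scale, the part already decoded holds a surplus that exceeds these fluctuations.

Several other lines of work are related. Algebraic list decoders reach $N-\sqrt{NK}$ errors [6], and over prime fields they now reach $N-K-\delta N$ for fixed $\delta>0$ [7], [8]. They rely on exact agreement. Kane, Karmalkar and Price [9] fit real polynomials stably under arbitrary outliers, using order $K\log K$ samples and an outlier fraction below $1/2$. For erasures, Fahim and Cadambe [10] bound the condition number on Chebyshev points by $O(N^{2(N-K)})$. Tucci and Whiting [11] found $\exp(\Omega(\sqrt N))$ ill-conditioning for square Vandermonde matrices with independent uniform nodes on the circle. The idea of a decoding front that grows from a seed comes from spatial coupling [12], [13], where it is used with specially built random matrices. Sequential prediction of oversampled signals is used for modulo sampling in [14].

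In short, at the full radius $N-K$ the unavoidable loss is $\sqrt N$ bits up to logarithmic factors. An efficient decoder attains it with $L=1$, without knowing where the errors are. The results are asymptotic, and the exponent 17 has not been optimized. They do not cover workers that decide whether to misbehave after seeing their evaluation points.

## II. Review of Polynomial Codes and the Error Model

### A. Notation

Logarithms are natural and $\ell=\log N$. We fix $\kappa\in(0,\frac12)$ and assume $\kappa N\le K\le(1-\kappa)N$. The letters $c,C$ denote positive constants that depend only on $\kappa$ and may change from line to line. Throughout, $N$ is sufficiently large in terms of $\kappa$, so that $1\le\beta\le\sqrt N$.

Let $\mathcal P$ be the space of real polynomials of degree less than $K$, and let $\|h\|=\max_{[-1,1]}|h|$. We write $\#X$ for cardinality. Let $\omega$ be the arcsine law $dx/(\pi\sqrt{1-x^2})$. The *length* of an interval $J\subseteq[-1,1]$ means $|J|=K\omega(J)$.

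Put $G=0$ on $[-1,1]$ and $G(-\cosh\theta)=\theta$ for $\theta>0$. It is classical [15] that

$$\int\log|x-y|\,d\omega(y)=G(x)-\log2\qquad(x\le1).\tag{1}$$

### B. Polynomial Codes

Split $\mathbf A$ and $\mathbf B$ into $k_A$ and $k_B$ column blocks, with $K=k_Ak_B$. Following [10], we encode in the Chebyshev basis. The worker with evaluation point $\alpha$ receives $\sum_{i<k_A}\mathbf A_iT_i(\alpha)$ and $\sum_{j<k_B}\mathbf B_jT_{jk_A}(\alpha)$. Each entry of its product is $f(\alpha)$ for some

$$f=\sum_{i,j}c_{ij}T_iT_{jk_A}\in\mathcal P,$$

where $c_{ij}$ is the corresponding entry of $\mathbf A_i^{\mathsf T}\mathbf B_j$.

The Chebyshev coefficients of $f$ are at most $2\|f\|$ in absolute value, and $2T_aT_b=T_{a+b}+T_{|a-b|}$. Back substitution in $j$ therefore gives $|c_{ij}|\le4k_B\|f\|$. By linearity, it is enough to approximate $f$ uniformly. We decode the $L$ entries separately, and so take $L=1$.

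### C. Error Models

Let $\mathcal F$ be the set of faulty workers. The other workers, and their evaluation points, are called *clean*. The master receives

$$y_j=f(\alpha_j)+e_j+\nu_j,\qquad j=1,\dots,N,$$

where $e_j=0$ for $j\notin\mathcal F$. The round-off errors are arbitrary subject to $|\nu_j|\le\epsilon$. No bound on $f$ is assumed.

**Definition 1.** The error vector is *$\sigma$-spread* if $|e_j|\le\sigma$ for all $j$, and any two of the numbers $0$ and $e_j$ $(j\in\mathcal F)$ differ by at least $\sigma\exp(-\ell^2)$.

In the Gaussian random error (GRE) model, the $e_j$ with $j\in\mathcal F$ are independent $\mathcal N(0,\sigma_0^2)$ variables. By a union bound they are $\ell\sigma_0$-spread with probability at least $1-1/N$.

## III. Choice of the Evaluation Points

### A. Construction

Use the coordinate $w(x)=\sqrt{(1+x)/(1-x)}$ on $[-1,1]$. For $0<s\le1$, let $\omega_s$ be the law under which $w$ has density $\frac2\pi\frac{s}{s^2+w^2}$ on $(0,\infty)$. Then $\omega_1=\omega$ and $\omega_s\le\omega/s$. Let $\upsilon$ be the uniform law on $[1-\exp(-\ell^3),1]$.

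In the sums below, $s$ ranges over those of $1,\frac12,\frac14,\dots$ that satisfy $Ks\ge\ell^5$. Define

$$a_s=\ell^2\sqrt{s/K},\qquad \mu_0=\omega-\sum_sa_s\omega_s,\qquad \mu=\mu_0+\Big(\sum_sa_s\Big)\upsilon .$$

Since $\sum_sa_s/s=O(\ell^{-1/2})$, we have $(1-o(1))\omega\le\mu_0\le\omega$, and $\mu$ is a probability measure. Finally, let

$$m=\lceil\ell^5\rceil,\qquad\Lambda=\ell^{11}\beta,\qquad z_k=-\cosh(k\Lambda/K)\quad(1\le k\le m).$$

**Definition 2.** The *tail* points $z_1,\dots,z_m$ are given to $m$ workers chosen uniformly at random. Every other worker receives an independent *bulk* point drawn from $\mu$. A bulk point is a *seed* if it comes from the component $\upsilon$, and is *ordinary* otherwise.

All points lie in $I=[z_m,1]\subset[-2,1]$. For encoding, $I$ is mapped affinely onto $[-1,1]$, which preserves $\mathcal P$. The analysis uses the unscaled points.

### B. Properties

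Fix $\mathcal F$ with $\#\mathcal F\le t$, and let $n$ be the number of clean bulk points. Note that $n\ge K+\rho-m$.

**Lemma 3.** With probability $1-O(N^{-2})$ the following hold.

- (a) We have $n+m-K\ge cm$, and at least $K-n$ tail points are clean.
- (b) Ordinary points are at distance at least $N^{-8}$ from each other and from $\pm1$. Any two points are at distance at least $\exp(-2\ell^3)$. There are $O(\ell^2\sqrt N)$ seeds, and at least two of them are clean.
- (c) There are at least $K$ ordinary points, and every interval $J\subseteq[-1,1]$ contains at least $|J|-C\ell$ of them.
- (d) The number of clean bulk points in every interval $J\subseteq[-1,1]$ is at least
$$|J|+|J|/\beta-C\ell^2\big(\sqrt{|J|}+1\big).$$
In particular it is at least $|J|-D$, where $D=\Theta(\ell^4\beta)$.

*Proof.* Let $m'$ be the number of faulty tail points, and let $\rho'=N-K-\#\mathcal F\ge0$. Then $n+m-K=\rho'+m'$, so $m-m'\ge K-n$. If $\#\mathcal F\le\kappa N/2$, then $\rho'\ge m$. Otherwise $m'\ge\kappa m/4$ except with probability $\exp(-cm)$, by the Chernoff bound for sampling without replacement. This proves (a). From now on we condition on the choice of the tail workers.

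A ball of radius $r$ has $\omega$-measure $O(\sqrt r)$, and $\sum_sa_s=\Theta(\ell^2/\sqrt N)$. Each tail point is at distance at least $N^{-2}$ from all other points. Union bounds and the Chernoff bound now give (b).

For (c) and (d) it suffices to consider the $O(N^2)$ intervals whose endpoints are $\omega$-quantiles of order $i/N$. Rounding an interval inward to these endpoints changes its length by at most 2. For each such interval, the number of ordinary points, and the number of clean ordinary points, falls below its mean by more than $C\sqrt{\ell|J|}$ with probability at most $N^{-4}$.

The first mean is at least $(1+\kappa/2)|J|$, which gives (c). The second mean is $n\mu_0(J)$. Here

$$|J|-K\mu_0(J)\le\ell^2\sum_s\min\Big(\sqrt{Ks},\frac{|J|}{\sqrt{Ks}}\Big)\le C\ell^2\sqrt{|J|},$$

and $1+1/\beta-C/\sqrt N\le n/K\le1/\kappa$. Since $|J|/\sqrt N\le\sqrt{|J|}$, this gives the first bound in (d). Minimizing over $|J|$ gives the second. ∎

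## IV. Decoding Algorithm

For a set $\mathcal A$ of workers, define the weighted least-squares cost

$$Q(\mathcal A)=\min_{p\in\mathcal P}\Bigg[\sum_{j\in\mathcal A}\frac{(y_j-p(\alpha_j))^2}{\epsilon^2}+\sum_{j\notin\mathcal A}\frac{(y_j-p(\alpha_j))^2}{4\sigma^2}\Bigg].$$

Put $A_0=\exp((m+2)\Lambda)$.

> **Algorithm 1: Sequential decoder**
>
> **Input:** the points $\alpha_j$, the values $y_j$, and $\epsilon,\sigma>0$. **Output:** $\hat f\in\mathcal P$, or failure.
>
> 1. If $\sigma\le A_0^2\epsilon$, return the least-squares fit to all $N$ values.
> 2. Find a pair $\mathcal A$ of seed workers with $Q(\mathcal A)\le N$. Declare failure if there is none.
> 3. Visit the other seed workers, and then the remaining workers in decreasing order of $\alpha_j$. Add worker $j$ to $\mathcal A$ if $Q(\mathcal A\cup\{j\})\le N$.
> 4. Return the least-squares fit to the values $y_j$, $j\in\mathcal A$.

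Adding a worker to $\mathcal A$ is a rank-one change of the normal equations. After an $O(N^3)$ initialization, each evaluation of $Q$ thus costs $O(N^2)$ real arithmetic operations. By Lemma 3(b) there are $O(N\ell^4)$ evaluations, so the complexity is $O(N^3\ell^4)$.

## V. Analysis of the Decoding Algorithm

We assume the conclusions of Lemma 3 in this section.

### A. Interpolation

We first describe how to discard surplus points. Let $X\subset[-1,1]$ be finite, $a\in[-1,1)$ and $E\ge1$. Scan $X\cap(a,1]$ from left to right. Keep a point $y$ if the number of kept points in $(a,y]$, including $y$, would be at most $|(a,y]|+E$, and discard it otherwise. We call this *thinning from $a$ with cap $E$*. Let $\xi(y)$ be the number of kept points in $(a,y]$ minus $|(a,y]|$.

**Lemma 4.** Suppose that every interval $J$ contains at least $|J|-D'$ points of $X$, and that $E\ge D'+1$. Then $-D'\le\xi\le E$ everywhere. From the first discarded point onward, $\xi\ge E-1-D'$.

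*Proof.* The upper bound holds by construction. At a discarded point, $\xi>E-1$. Across an interval with no discarded point, $\xi$ decreases by at most $D'$. ∎

The next lemma uses the standard passage from discrepancy to logarithmic potentials; compare [16].

**Lemma 5.**

- (i) Every $h\in\mathcal P$ satisfies $\|h\|\le\exp(C\ell^2)\max_j|h(\alpha_j)|$.
- (ii) There is a set $X$ of $K$ clean points whose Lagrange basis polynomials satisfy
$$|L_y(x)|\le\exp\big(KG(x)-KG(y)+\Lambda/2\big)\qquad(y\in X,\ x\in I).$$
In particular, $\max_I|h|\le A_0\max_X|h|$ for all $h\in\mathcal P$.

*Proof.* Let $X'\subset(-1,1]$ satisfy the hypothesis of Lemma 4 with $D'\ge1$. Suppose its points are at distance at least $\exp(-\Gamma)$ from each other, where $\Gamma\ge2\ell$. Thin $X'$ from $-1$ with cap $D'+1$. If any point is discarded, at least $K$ points are kept. After deleting at most $D'+1$ further points, we obtain $X_0\subseteq X'$ with $\#X_0=\min(\#X',K)$ and

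$$\big|\#(X_0\cap J)-|J|\big|\le3D'+2\quad\text{for all intervals }J .$$

For $x\in I$, let $\psi(y)=\log\max(|x-y|,\exp(-\Gamma))$. On $[-1,1]$ it takes values in $[-\Gamma,\log3]$, and its sublevel sets are intervals. Integrating over the levels shows that $\sum_{X_0}\psi$ differs from $K\int\psi\,d\omega$ by $O(D'\Gamma)$. The truncation changes this integral by $O(K\exp(-\Gamma/2))=O(1)$. By (1),

$$\sum_{y\in X_0}\psi(y)=K\big(G(x)-\log2\big)+O(D'\Gamma).\tag{2}$$

Omitting one term changes the sum by at most $\Gamma$. Hence (2) bounds the numerators of the Lagrange polynomials from above. Taking $x$ to be a node, it bounds their denominators from below.

For (i), let $X'$ be the set of ordinary points, with $D'=C\ell$ and $\Gamma=8\ell$. Then $\#X_0=K$, and the Lagrange polynomials of $X_0$ are at most $\exp(C\ell^2)$ on $[-1,1]$.

For (ii), let $X'$ be the set of clean bulk points, with $D'=D$ and $\Gamma=2\ell^3$. By Lemma 3(a), we can complete $X_0$ to a set $X$ of $K$ clean points by adding tail points. Each added point contributes a factor of at most 3 to a numerator and at least $N^{-2}$ to a denominator. The total error in the exponent is $O(D\ell^3+m\ell)=o(\Lambda)$. The last assertion follows because $0\le KG\le m\Lambda$ on $I$. ∎

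### B. Prediction

Let $x_0$ be a faulty ordinary point and $w_0=w(x_0)$. Define

$$u=K\min(w_0,1/w_0),\qquad U=K\min(w_0,1),\qquad \tau_0=\min\big(\tfrac18,\ell/\sqrt u\big),\qquad b=w_0\sqrt{1-\tau_0^2}.$$

Thus $u\le U$ and $u\tau_0^2\le\ell^2$. The interval $I_0=\{x\in[-1,1]:w(x)\le b\}$ ends slightly to the left of $x_0$. The function

$$\tau(x)=\Big(1-b^2\,\frac{1-x}{1+x}\Big)^{1/2}$$

maps the complement of $I_0$ in the Riemann sphere conformally onto the right half-plane. It increases from 0 to 1 along $[-1,1]\setminus I_0$, and $\tau(x_0)=\tau_0$. It exceeds $\frac12$ on the support of $\upsilon$.

Let $\zeta_s=-(1+s^2)/(1-s^2)$, so that $\zeta_1=\infty$ and $\tau(\zeta_s)=\sqrt{1+b^2/s^2}$. The tail point $z_k$ equals $\zeta_s$ with $s=\tanh(k\Lambda/2K)\ge\Lambda/4K$.

For real $x\notin I_0$, the Green function with pole $x$ is

$$g(x,y)=\log\left|\frac{\tau(y)+\tau(x)}{\tau(y)-\tau(x)}\right|\quad(y\notin I_0),\qquad g(x,y)=0\quad(y\in I_0).$$

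We use two balayage identities [15]:

$$\int g(x_0,y)\,d\omega_s(y)=g(x_0,\zeta_s),\qquad \int g(x,y)\,d\omega(y)=g(x,\infty)-G(x).\tag{3}$$

The second holds for $x<1$ with $x\notin I_0$.

To verify them, substitute $y=(w^2-1)/(w^2+1)$. This maps the upper half of the $w$-plane onto the complement of $[-1,1]$ and sends $is$ to $\zeta_s$. For $x\in(-1,1)$, the function $g(x,\cdot)$ is harmonic in this half-plane, with only logarithmic poles on the boundary. Poisson's formula at $is$ then gives both identities. For $x=\zeta_s<-1$, first subtract $\log|(w+is)/(w-is)|$. This function removes the pole, vanishes on the real axis, and equals $G(x)$ at $w=i$.

We also need two elementary estimates. If $\tau(y)>\tau_0$ is real, then $g(x_0,y)=2\operatorname{artanh}(\tau_0/\tau(y))$. Hence

$$g(x_0,y)\ge\frac{2\tau_0}{\tau(y)},\qquad\text{and}\qquad g(x_0,y)\le\frac{3\tau_0}{\tau(y)}\ \text{ if }\tau(y)\ge2\tau_0.\tag{4}$$

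Since $w=b/\sqrt{1-\tau^2}$, a change of variables gives

$$cu\,\tau\,d\tau\le K\,d\omega\le Cu\,\tau\,d\tau\qquad(0<\tau\le\tfrac12).\tag{5}$$

Let $\varphi(y)=\min(1,g(x_0,y))$ on $(x_0,1]$, and $\varphi=0$ on $[-1,x_0]$. It differs from $g(x_0,\cdot)$ only where $0<\tau\le3\tau_0$. By (5),

$$0\le K\int\big(g(x_0,y)-\varphi(y)\big)\,d\omega(y)\le Cu\tau_0^2\le C\ell^2.\tag{6}$$

**Lemma 6.** Outside a further event of probability $O(N^{-2})$, every faulty ordinary point $x_0$ satisfies

$$\sum_{y\text{ clean bulk}}\varphi(y)+\sum_{k=1}^mg(x_0,z_k)-Kg(x_0,\infty)\ge c\ell^3.\tag{7}$$

*Proof.* Condition only on a choice of tail workers satisfying Lemma 3(a), and on a value of $x_0$ at distance at least $N^{-8}$ from $\pm1$. The $n$ clean bulk points are then independent with law $\mu$.

*The mean.* On the support of $\upsilon$ we have $\varphi=g(x_0,\cdot)\ge g(x_0,1)$. By (3) and (6), the left side of (7) has mean at least $W_1+W_2-C\ell^2$, where

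$$W_1=(n-K)g(x_0,\infty)+\sum_kg(x_0,z_k),\qquad W_2=n\sum_sa_s\big(g(x_0,1)-g(x_0,\zeta_s)\big).$$

Every term of $W_2$ is nonnegative. If $s\le b$, then $\tau(\zeta_s)\ge\sqrt2$, so $g(x_0,1)-g(x_0,\zeta_s)\ge\tau_0/2$. When $U\ge4\ell^5$, the sum includes an $s$ with $\frac12\min(1,b)<s\le\min(1,b)$. Therefore

$$W_2\ge c\ell^2\tau_0\sqrt U\quad\text{and}\quad\tau_0\sqrt U\ge\ell\qquad\text{if }U\ge4\ell^5 .$$

Next we bound $W_1$. If $U\ge m^2$, then $W_1\ge-3m\tau_0\ge-3\tau_0\sqrt U$, which is negligible compared with $W_2$. If $U<m^2$, then $b\le m^2/K=o(\Lambda/K)$. In that case $\tau(\infty)$ and all the $\tau(z_k)$ equal $1+o(1)$, and Lemma 3(a) gives

$$W_1\ge\big(n+m-K-o(m)\big)\,g(x_0,\infty)\ge cm\tau_0 .$$

If moreover $U<4\ell^5$, then $u=U$, $\tau_0\ge\frac12\ell^{-3/2}$ and $\tau_0\sqrt U\le\ell$, so $W_1\ge c\ell^{7/2}$. In all cases the mean is at least

$$c\big(\ell^3+\ell^2\tau_0\sqrt U\big).\tag{8}$$

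*The variance.* We claim that $n\operatorname{Var}_\mu\varphi\le C\ell\,U\tau_0^2$. By (4) and (5), the region $0<\tau\le\frac12$ contributes at most $C\ell u\tau_0^2$ to $n\int\varphi^2d\mu$. If $w_0\ge1$, then $U=K$ and $\varphi\le6\tau_0$ on the rest of $[-1,1]$, which proves the claim.

If $w_0<1$, we bound $n\int(\varphi-\varphi(1))^2d\mu$ instead. We have $\varphi(1)\le3\tau_0$, and the union of $I_0$ with the region $0<\tau\le\frac12$ has length $O(u)$. This union therefore contributes $O(\ell u\tau_0^2)$. Elsewhere,

$$|\varphi-\varphi(1)|\le C\tau_0(1-\tau^2)=C\tau_0b^2/w^2 .$$

The contribution of $\mu_0$ there is $O(Kb\tau_0^2)=O(u\tau_0^2)$. That of $\upsilon$ is smaller still, because $w^2\ge\exp(\ell^3)$ on its support. This proves the claim.

By Bernstein's inequality, the sum falls below its mean by more than $C\ell\tau_0\sqrt U+C\ell$ with probability at most $N^{-3}$. This deviation is negligible compared with (8). A union bound over the faulty workers completes the proof. ∎

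We now also assume (7), and prove the prediction property.

**Lemma 7.** Let $h\in\mathcal P$ and $H=\max_i|h(\alpha_i)|$. For every faulty worker $j$ whose point is not a seed,

$$|h(\alpha_j)|\le\exp(-c\ell^3)H+A_0\max\{|h(\alpha_i)|:i\notin\mathcal F,\ \alpha_i>\alpha_j\}.\tag{9}$$

For any two seeds, $|h(\alpha_i)-h(\alpha_j)|\le\exp(-c\ell^3)H$.

*Proof.* The assertion about seeds follows from Markov's inequality $\|h'\|\le K^2\|h\|$ and Lemma 5(i).

Suppose that $\alpha_j=z_k$. Interpolate $h$ on the set $X$ of Lemma 5(ii). The points of $X$ to the left of $z_k$ are tail points, and their coefficients $L_y(z_k)$ are at most $\exp(-\Lambda/2)$ in absolute value. The absolute values of the other coefficients sum to at most $A_0$. This gives (9).

Now let $\alpha_j=x_0$ be ordinary. Thin the clean bulk points from $x_0$ with cap $E=\ell^7\beta$, noting that $D=o(E)$. Let $S$ be the set of kept points, let $S'=S\cup\{z_1,\dots,z_m\}$, and define

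$$\Phi(x)=\sum_{y\in S',\,y\ne x}g(x,y)-Kg(x,\infty).$$

*Step 1: $\Phi(x_0)\ge c\ell^3$.* If no point is discarded, this follows from (7). Otherwise let $y_*$ be the first discarded point, and let $\lambda_*=\varphi(y_*)\ge2\tau_0$. The function $\varphi$ is nonincreasing on $(x_0,1]$, so each set $J_\lambda=\{\varphi>\lambda\}$ with $0<\lambda<1$ is an interval starting at $x_0$. By (3) and (6),

$$\Phi(x_0)\ge\int_0^1\big(\#(S\cap J_\lambda)-|J_\lambda|\big)\,d\lambda-C\ell^2 .$$

We split the integral into three ranges.

- For $\lambda<\lambda_*$, the interval contains $y_*$. The integrand is at least $E/2$ by Lemma 4.
- For $\lambda_*\le\lambda\le6\tau_0$, the integrand is at least $-D$. This range contributes at least $-3\lambda_*D$.
- For $\lambda>\max(\lambda_*,6\tau_0)$, the interval contains no discarded point. By (4) and (5), $|J_\lambda|\le Cu\tau_0^2/\lambda^2\le C\ell^2/\lambda^2$. By Lemma 3(d) the integrand is at least $-C\ell^3/\lambda$. This range contributes at least $-C\ell^4$.

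Hence $\Phi(x_0)\ge\lambda_*E/3-C\ell^4$.

It remains to bound $\lambda_*$. Let $Y=|(x_0,y_*)|$. This interval contains at most $Y+E$ clean points, so Lemma 3(d) gives $Y\le CE\beta$. The lower bound in (5), together with $\tau(y_*)\le1$, gives $\tau(y_*)^2\le C(Y/u+\tau_0^2)$.

If $\tau_0=\ell/\sqrt u$, then (4) yields $\lambda_*\ge c\ell/\sqrt{E\beta}$. If $\tau_0=\frac18$, the same bound holds because $\lambda_*\ge\frac14$. Therefore

$$\lambda_*E\ge c\ell\sqrt{E/\beta}=c\ell^{9/2},$$

which completes Step 1.

*Step 2: an upper bound for $\Phi$ on $S'$.* For distinct $x,y\in S'\cup\{x_0\}$ we have $|\tau(x)^2-\tau(y)^2|\ge b^2|x-y|/2$ and $\tau(x)^2\le1+b^2N^2$. Also $b\ge cN^{-4}$. By Lemma 3(b),

$$g(x,y)=\log\frac{(\tau(x)+\tau(y))^2}{|\tau(x)^2-\tau(y)^2|}\le\Gamma,\qquad\text{where }\Gamma=3\ell^3 .$$

Fix $x\in S'$. The superlevel sets of $g(x,\cdot)$ in $(x_0,1]$ are intervals. By Lemma 4, any such interval $J$ contains at most $|J|+2E$ points of $S$. Integrating over the levels in $[0,\Gamma]$ gives

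$$\sum_{y\in S,\,y\neq x}g(x,y)\le K\int g(x,y)\,d\omega(y)+2E\Gamma .$$

The tail points add at most $m\Gamma\le E\Gamma$. By (3),

$$\Phi(x)\le3E\Gamma-KG(x)\qquad(x\in S').\tag{10}$$

*Step 3: extrapolation.* The inverse of $\tau$ is $x(\tau)=(b^2-1+\tau^2)/(b^2+1-\tau^2)$. Consider

$$F(\tau)=h(x(\tau))\left(\frac{\tau(\infty)-\tau}{\tau(\infty)+\tau}\right)^K .$$

This rational function has no pole in the closed right half-plane or at infinity. On the imaginary axis, $|F|\le\|h\|$. At real points, $|F(\tau(x))|=|h(x)|\exp(-Kg(x,\infty))$.

Let $B(\tau)=\prod_{y\in S'}\frac{\tau-\tau(y)}{\tau+\tau(y)}$, and let $B_y$ be the same product with the factor for $y$ omitted. These functions have modulus 1 on the imaginary axis. Put $c_y=F(\tau(y))/B_y(\tau(y))$, so that $|c_y|=|h(y)|\exp\Phi(y)$.

The function $(F-\sum_yc_yB_y)/B$ has no pole in the closed right half-plane. By the maximum principle it is bounded there by $\|h\|+\sum_y|c_y|$. Evaluating at $\tau_0$, and using $|B_y(\tau_0)|\le\exp(\Gamma)|B(\tau_0)|$, we obtain

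$$|h(x_0)|\le\exp(-\Phi(x_0))\Big(\|h\|+2\sum_{y\in S'}|h(y)|\exp\big(\Gamma+\Phi(y)\big)\Big).$$

We have $E\Gamma=o(\Lambda)$ and $KG(z_k)\ge\Lambda$. By (10), the tail points contribute at most $H$ to the parenthesis, and the points of $S$ contribute at most $\exp(\Lambda)\max_S|h|$. Step 1 and Lemma 5(i) now give (9). ∎

### C. Probability of Error and Loss of Precision

**Theorem 8.** Let $\kappa N\le K\le(1-\kappa)N$, with $N$ sufficiently large in terms of $\kappa$, and let $0\le\rho\le N-K$. Fix a set $\mathcal F$ of at most $N-K-\rho$ workers, and draw the evaluation points as in Definition 2.

With probability at least $1-1/N$, the following holds simultaneously for all $f\in\mathcal P$, all $\epsilon,\sigma>0$, all $\sigma$-spread errors on $\mathcal F$ and all round-off errors bounded by $\epsilon$. Algorithm 1 uses $O(N^3\log^4N)$ arithmetic operations and returns $\hat f$ with

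$$\max_I|\hat f-f|\le\epsilon\,\exp\left(\frac{N\log^{17}N}{\rho+\sqrt N}\right).$$

If $\sigma>A_0^2\epsilon$, it also identifies $\mathcal F$ exactly. Under the GRE model, with $\sigma=\ell\sigma_0$, these conclusions hold with probability at least $1-2/N$.

*Proof.* The conclusions of Lemmas 3 and 6 hold together with probability at least $1-1/N$. Assume them, and note that $A_0^4\le\exp(\ell^{17}\beta)$.

If $\sigma\le A_0^2\epsilon$, the least-squares fit differs from $f$ by at most $\sqrt N(\sigma+\epsilon)$ at every evaluation point. Lemma 5(ii) then bounds the error on $I$ by $A_0^4\epsilon$.

Let $\sigma>A_0^2\epsilon$. If all workers in $\mathcal A$ are clean, the choice $p=f$ shows that $Q(\mathcal A)\le N$. Conversely, suppose that $Q(\mathcal A)\le N$, and let $p$ attain the minimum. Then $h=p-f$ satisfies

$$|h(\alpha_i)-e_i|\le2\sqrt N\epsilon\quad(i\in\mathcal A),\qquad\max_i|h(\alpha_i)|\le4\sqrt N\sigma.\tag{11}$$

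If $\mathcal A$ contains two seed workers $i$ and $j$, then (11) and Lemma 7 give

$$|e_i-e_j|\le4\sqrt N\epsilon+4\sqrt N\sigma\exp(-c\ell^3)<\sigma\exp(-\ell^2).$$

Because the errors are $\sigma$-spread, both workers are clean. So line 2 finds a clean pair, which exists by Lemma 3(b). Line 3 then accepts exactly the other clean seed workers.

We treat the remaining workers by induction. Suppose that $\mathcal A$ is the set of clean workers visited before $j$. If $j$ is clean, it is accepted. If $j$ were faulty and accepted, then (9) and (11), applied to $\mathcal A\cup\{j\}$, would give

$$|e_j|\le2\sqrt N(1+A_0)\epsilon+4\sqrt N\sigma\exp(-c\ell^3)<\sigma\exp(-\ell^2),$$

which is a contradiction.

Thus $\mathcal A$ ends as the set of all clean workers. The final fit differs from $f$ by at most $\sqrt N\epsilon$ at their points, and Lemma 5(ii) gives the stated bound. The assertion about the GRE model follows from Section II-C. ∎

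The separation between different errors is used only to find the first clean seed. Suppose we know only that $\sigma\exp(-\ell^2)\le|e_j|\le\sigma$ on $\mathcal F$. Starting line 3 from each single seed in turn gives a list of $O(\sqrt N\log^2N)$ polynomials. By the same proof, one of them satisfies the bound of Theorem 8.

## VI. A Lower Bound on the Loss of Precision

We now allow arbitrary distinct real points $\alpha_j$ and nonzero multipliers $v_j$, so that the codeword symbols are $v_jf(\alpha_j)$. We will construct a codeword that is large somewhere but tiny at every clean worker. The following lemma uses the multipole expansion [17] and needs no assumption on the spacing of the points.

**Lemma 9.** The workers can be ordered so that the following holds for every set $J$ of consecutive workers and every integer $q\ge1$. There is a matrix $(R_{ji})_{j\notin J,\,i\in J}$ of rank at most $C\ell^2q$ such that

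$$\Big|R_{ji}-\frac1{\alpha_j-\alpha_i}\Big|\le\frac{3^{-q}}{|\alpha_j-\alpha_i|}.$$

*Proof.* Split the set of points at a largest gap, and repeat on both parts. This produces a binary tree of *blocks*.

Consider a block of diameter $d>0$. Its largest gap is at least $d/N$, and the gaps that border it are at least as large. Its convex hull can therefore be cut into $O(\ell)$ intervals, each no longer than its distance to the points outside the block. Let $x$ be the center of one such interval. For $\alpha_i$ in the interval and $\alpha_j$ outside the block, the sum

$$\sum_{k=0}^{q-1}\frac{(\alpha_i-x)^k}{(\alpha_j-x)^{k+1}}$$

approximates $1/(\alpha_j-\alpha_i)$ with relative error at most $3^{-q}$. So rank $O(\ell q)$ suffices between a block and its complement. For a singleton block, rank 1 suffices.

Order the leaves by always visiting the larger child first. A path from the root enters a second child at most $\log_2N$ times, so every prefix of the ordering is a disjoint union of $O(\ell)$ blocks. Write $J=P_2\setminus P_1$ with prefixes $P_1\subset P_2$. For the rows $j\notin P_2$, use the blocks of $P_2$. For the rows $j\in P_1$, use the blocks of $P_1$ with the roles of $i$ and $j$ exchanged. The total rank is $O(\ell^2q)$. ∎

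**Theorem 10.** Let $\kappa N\le K\le(1-\kappa)N$, with $N$ sufficiently large in terms of $\kappa$. Let $0\le\rho\le N/\log^4N$ and $\epsilon>0$. Consider any deterministic or random choice of distinct real evaluation points and nonzero multipliers, and any decoder. The decoder may be told $\mathcal F$, $\epsilon$ and $\sigma_0$.

Then there are a set $\mathcal F$ of $N-K-\rho$ workers, a variance $\sigma_0^2$, a polynomial $f\in\mathcal P$ and a choice of round-off errors bounded by $\epsilon$ with the following property. Under the GRE model, with probability at least $c$, the estimate of some symbol $v_jf(\alpha_j)$ is wrong by at least

$$\epsilon\,\exp\left(\frac{cN}{(\rho+\sqrt N)\log^2N}\right).$$

The same holds for every interleaving order $L$.

*Proof.* First fix the points and multipliers, and let $\mathcal F$ be a uniformly random set of size $t=N-K-\rho$. Note that $\beta\ge\ell^4/2$. The clean fraction $r=(K+\rho)/N$ is bounded away from 0 and 1.

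Choose a set $\mathcal B$ of $K$ coordinates that maximizes the absolute value of the corresponding minor of a generator matrix. For $i\in\mathcal B$, let $\mathbf c^{(i)}$ be the codeword that is 1 at $i$ and 0 on the rest of $\mathcal B$. By Cramer's rule, all its entries have absolute value at most 1. By Lagrange's formula, there are nonzero numbers $\gamma_j,\delta_i$ such that

$$c^{(i)}_j=\frac{\gamma_j\delta_i}{\alpha_j-\alpha_i}\qquad(j\notin\mathcal B,\ i\in\mathcal B).$$

Cut the ordering of Lemma 9 into runs with sizes between $\lfloor\beta^2/4\rfloor$ and $2\lfloor\beta^2/4\rfloor$. By averaging, some run $J$, of size $d$ say, satisfies

$$\#(\mathcal B\cap J)\ge\frac{Kd}N\ge rd-\frac d\beta\ge rd-\sqrt d .$$

The number of clean workers in $J$ is hypergeometric with mean $rd$. Its variance is at least $cd$, because $d\le N/2$. Since $d\to\infty$, the central limit theorem for sampling without replacement [18] shows that this number is at most $rd-2\sqrt d$ with probability at least some $c_0=c_0(\kappa)>0$. On this event, $\#(\mathcal B\cap J)$ exceeds the number of clean workers in $J$ by at least $\sqrt d\ge\beta/3$.

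Take $q=\lfloor c\beta/\ell^2\rfloor$, with $c$ so small that the matrix $R$ of Lemma 9 has rank less than $\beta/3$. Consider codewords $\mathbf h=\sum_{i\in\mathcal B\cap J}\lambda_i\mathbf c^{(i)}$ subject to

$$h_j=0\quad(j\in J\setminus\mathcal F),\qquad\sum_{i\in\mathcal B\cap J}R_{ji}\delta_i\lambda_i=0\quad(j\notin J).$$

There are more unknowns than independent equations, so there is a solution with $\max_i|\lambda_i|=1$. It satisfies $\max_j|h_j|\ge1$. For $j\in\mathcal B\setminus J$ we have $h_j=0$. For $j\notin\mathcal B\cup J$,

$$|h_j|=\Big|\sum_i\lambda_i\gamma_j\delta_i\Big(\frac1{\alpha_j-\alpha_i}-R_{ji}\Big)\Big|\le3^{-q}\sum_i|c^{(i)}_j|\le N3^{-q}.$$

After scaling, we obtain a codeword $\mathbf h$ with

$$\max_{j\notin\mathcal F}|h_j|\le\epsilon,\qquad\max_j|h_j|\ge\epsilon\,3^q/N\ge2\epsilon\exp(c\beta/\ell^2).\tag{12}$$

Now let the points and multipliers be random. By averaging, we can fix $\mathcal F$ so that a codeword satisfying (12) exists with probability at least $c_0$. Let $h$ be its polynomial, and put $h=0$ when no such codeword exists.

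Draw the coefficients of $f$ independently from $\mathcal N(0,\sigma_0^2)$, and draw $\mathbf e$ from the GRE model. Compare two inputs:

- message $f$, errors $\mathbf e$, and round-off equal to $\mathbf h$ outside $\mathcal F$ and zero on $\mathcal F$;
- message $f+h$, errors $\mathbf e-\mathbf h$ on $\mathcal F$, and zero round-off.

They produce the same received word. By (12), when $h\neq0$ the decoder is wrong by at least $\epsilon\exp(c\beta/\ell^2)$ on one of them.

Given the points and multipliers, the message and errors of the second input are a fixed shift of those of the first. The total variation distance between their laws tends to zero as $\sigma_0\to\infty$, and so does its average, by dominated convergence. Hence, for large $\sigma_0$, one of the two choices of round-off causes an error of this size with probability at least $c_0/3$ under the GRE model. Averaging over $f$ gives a fixed polynomial with this property.

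For $L>1$, apply the argument to the first codeword, and let the other messages and round-off errors be zero. A decoder that knows $\mathcal F$ can simulate the other received words by itself. ∎
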